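# A Sharp Efficiency Bound for Two-Step Polychoric and Polyserial Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical models for mixed data are often fitted from polychoric and polyserial correlations computed in two steps: the margins are estimated first, and the likelihood is then maximized over the correlation alone. We determine how far this procedure can be improved. For every pair of ordinal or continuous variables in a latent Gaussian copula model, the two-step estimator has asymptotic efficiency greater than 3/4, whatever the correlation, the thresholds and the numbers of levels. Even an oracle that knows the margins cannot divide its variance by 3. We construct contingency tables showing that both constants are sharp. In higher dimensions, the two-step full likelihood estimator obeys similar bounds that depend only on the condition number. By contrast, Winsorizing the continuous variables and assembling the matrix pair by pair can each cost an unbounded factor.

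## 1. Introduction

Latent Gaussian copula models describe ordinal and continuous measurements as monotone functions of one Gaussian vector, whose precision matrix defines a graph (Liu et al., 2009; Fan et al., 2017). Göbler et al. (2024) fit such models to general mixed data by estimating the latent correlation matrix one entry at a time. For two ordinal variables they use the polychoric likelihood and prove a rate of $n^{-1/2}$, up to logarithms. For an ordinal and a continuous variable they use a Winsorized moment estimator and prove a rate of $n^{-1/4}$.

They describe their likelihood estimators as asymptotically efficient. For a single pair, this is true of joint maximum likelihood over the correlation and the thresholds. However, they follow common practice and fix the thresholds beforehand from the marginal frequencies. It is natural to ask what this costs, particularly since their method is meant for arbitrarily many levels and is applied to rare categories.

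Earlier work approaches the question from two sides. For ordinal data, Olsson (1979) derived the asymptotic variances of the joint and two-step estimators and found them close in examples. Olsson et al. (1982) treated the polyserial case. Joe (2005) studied two-stage estimation of copula models at independence, at the Fréchet upper bound, and numerically in between. Hothorn (2024) reports recent simulations. Limit theorems are given by Jin and Yang-Wallentin (2017) and, for general copulas and margins, by Nasri and Rémillard (2023).

For continuous data, Klaassen and Wellner (1997) proved that normal scores are efficient in the bivariate Gaussian copula. Such efficiency is exceptional among copulas (Genest and Werker, 2002). It already fails for structured Gaussian correlation matrices (Hoff et al., 2014), where the efficiency can fall to about 20% (Segers et al., 2014). We know of no earlier bound that holds uniformly over ordinal margins.

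Our contributions are the following.

- We prove that the two-step likelihood estimator of a latent correlation $\rho$ has efficiency at least $1-\rho^4/(1+\rho^2)^2>3/4$. Its variance is at most $1+2\rho^2<3$ times the Cramér–Rao bound for known margins. Both statements come from a bound valid in every dimension.
- We construct polychoric models in which the constants $3/4$ and $3$ are approached.
- We show that two other features of the procedure of Göbler et al. leave unbounded room for improvement. The exponent $1/4$ is exact for their Winsorized estimator, and pairwise estimation can have arbitrarily small efficiency with four binary variables.

The proofs use the score operator of a copula model (Bickel et al., 1993, Section 4.7). Segers et al. (2014, Lemma 2.4) showed that this operator is bounded and boundedly invertible for Gaussian copulas with continuous margins. We compute the largest angle between its range and the additive functions, and show that discretization cannot increase that angle. Kantorovich's inequality then applies, as in the theory of least squares efficiency (Bloomfield and Watson, 1975; Marshall and Olkin, 1990).

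Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Materials.

## 2. Background and model set-up

**Definition 2.1 (latent Gaussian copula model).** Let $Z\sim N_d(0,\Sigma)$, where $\Sigma$ is a positive definite correlation matrix with inverse $\Omega$. We observe $X=(X_1,\dots,X_d)$. For $j\le d_1$, the variable $X_j$ is ordinal and takes its $r$th value when $\Gamma_j^{r-1}\le Z_j<\Gamma_j^r$, where $l_j\ge1$ and
$$-\infty=\Gamma_j^0<\Gamma_j^1<\dots<\Gamma_j^{l_j}<\Gamma_j^{l_j+1}=\infty.$$
For $j>d_1$, we have $Z_j=f_j(X_j)$ with $f_j$ strictly increasing. We call the thresholds and the $f_j$ the *margins*.

Let $\Sigma=\Sigma(\theta)$, where $\theta$ ranges over an open subset of $\mathbb R^p$ and the parametrization is smooth and one-to-one, with injective derivative. This covers the unrestricted model and the graphical model of a given graph. Our main interest is $d=2$ with $\theta=\rho=\Sigma_{12}$. As in Göbler et al., *Cases I, II and III* refer to pairs with zero, one and two ordinal variables. Limits are taken as $n\to\infty$ with the model fixed.

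### 2.1. The two-step estimator

Put $Y=(X_1,\dots,X_{d_1},Z_{d_1+1},\dots,Z_d)$, and let $\ell(\theta,\Gamma;y)$ be its log-density. The density is obtained by integrating the Gaussian density $\phi_\Sigma$ over the cell specified by the ordinal coordinates.

**Definition 2.2 (two-step estimator).** Given $n$ independent observations, let $\hat\Gamma_j^r$ be the standard normal quantile of the proportion of observations in the first $r$ levels of $X_j$. Form $\hat Y_i$ by replacing each continuous $Z_{ij}$ with $\hat Z_{ij}=\Phi^{-1}(R_{ij}/(n+1))$, where $R_{ij}$ is the rank of $X_{ij}$ in its column. The estimator $\hat\theta$ maximizes $\sum_i\ell(\theta,\hat\Gamma;\hat Y_i)$ over a compact parameter set containing the true value in its interior.

In Case III this is the polychoric estimator of Olsson (1979) and Göbler et al., and maximizing over all of $[-1,1]$ makes no asymptotic difference. In Case II it is the likelihood estimator discussed in the supplement of Göbler et al., with plain normal scores in place of Winsorized ones.

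### 2.2. Three variances

Write $P=\mathbb E[\,\cdot\mid X]$. The score for $\theta$ and its information matrix are
$$g=P\,\partial_\theta\log\phi_\Sigma(Z)=\partial_\theta\ell(\theta,\Gamma;Y),\qquad \mathcal I=\mathbb E[gg^\top].$$
The information bound for an oracle that knows the margins is $V_{\rm or}=\mathcal I^{-1}$.

To perturb margin $j$, replace $Z_j$ by $Z_j+t\psi(Z_j)$, with $\psi$ smooth and compactly supported. For small $t$ the law of $X$ remains in the model. The score for $t$ at zero is $PT_j\psi$, where
$$T_j\psi=(\Omega Z)_j\,\psi(Z_j)-\psi'(Z_j).$$
Let $\mathcal T_X$ be the closed span of these scores. Let $V_{\rm eff}$ be the inverse covariance matrix of the residual of $g$ after projection onto $\mathcal T_X$.

This is the information bound for unknown margins. Every regular estimator has asymptotic covariance at least $V_{\rm eff}$. Moreover, every estimator of $x^\top\theta$ has local asymptotic minimax risk at least $x^\top V_{\rm eff}x$, for the loss $n$ times squared error (van der Vaart, 1998, Theorems 25.20 and 25.21). When all variables are ordinal, joint maximum likelihood attains $V_{\rm eff}$.

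**Proposition 2.3.** *The matrix $\mathcal I$ is positive definite. There is a unique centered additive function $a=\sum_j a_j(X_j)$, with values in $\mathbb R^p$, such that the coordinates of $g-a$ are orthogonal to $\mathcal T_X$. Moreover,*
$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\mathcal I^{-1}(g-a)(X_i)+o_p(1).$$

Expansions of this kind are familiar. We include a proof because no further regularity conditions are needed in our setting. Let $V_{\rm ts}$ denote the resulting asymptotic covariance of the two-step estimator.

## 3. Efficiency bounds

### 3.1. A bound in every dimension

Let $\circ$ denote the entrywise product, with $\Sigma^{\circ0}$ the matrix of ones. Define
$$A_q=\Sigma^{\circ q},\qquad C_q=\frac{\Omega\circ\Sigma^{\circ(q-1)}+(q-1)I_d}{q},\qquad \kappa(\Sigma)=\sup_{q\ge1}\lambda_{\max}(A_qC_q).$$

**Theorem 3.1.** *For all margins and all parametrizations as above, with $\kappa=\kappa(\Sigma)$,*
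$$V_{\rm or}\preceq V_{\rm eff}\preceq V_{\rm ts}\preceq\kappa V_{\rm or},\qquad V_{\rm eff}\succeq\frac{4\kappa}{(1+\kappa)^2}\,V_{\rm ts}.$$
*Moreover, $1\le\kappa(\Sigma)\le\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$.*

The bounds do not involve the variable types, the numbers of levels or the rarity of any category.

### 3.2. Polychoric and polyserial correlations

For a pair of variables, $\kappa$ stays bounded even as the condition number diverges.

**Theorem 3.2.** *In Cases I, II and III,*
$$\kappa=1+\sup_{q\ge2}\frac{(q-1)|\rho|^q+\sum_{i=1}^{q-1}\rho^{2i}}{q}\le1+2\rho^2.$$
*Consequently, for all margins and all $|\rho|<1$,*
$$\frac{V_{\rm eff}}{V_{\rm ts}}\ge1-\frac{\rho^4}{(1+\rho^2)^2}>\frac34,\qquad \frac{V_{\rm ts}}{V_{\rm or}}\le1+2\rho^2<3.$$
*If $|\rho|\le\sqrt3-1$, then $\kappa=1+\rho^2$, and the bounds improve to $1-\rho^4/(2+\rho^2)^2$ and $1+\rho^2$.*

For example, the efficiency is at least 99.8% at $\rho=0.3$, 98.7% at $\rho=0.5$ and 96.1% at $\rho=0.7$, for tables of any size. This explains the close agreement seen in numerical comparisons. The ratio $V_{\rm ts}/V_{\rm or}=1+\rho^2$ is attained in Case I (Klaassen and Wellner, 1997). Hence, for $|\rho|\le\sqrt3-1$, knowing the margins is worth most when the data are continuous.

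The theorem applies to each entry of a pairwise estimator, in comparison with any estimator based on the same two columns. If the pair is independent of the remaining variables, the lower bound also holds for estimators that use all $d$ columns. Indeed, the other columns are ancillary in the submodel that perturbs only the pair.

### 3.3. Sharpness

**Theorem 3.3.** *For every $w\in(0,1]$ there is a sequence of Case III models, with all finite thresholds in $[-1,1]$, along which*
$$\frac{V_{\rm ts}}{V_{\rm or}}\to1+2w,\qquad \frac{V_{\rm or}}{V_{\rm eff}}\to1-\frac{2w}3.$$
*Taking $w=1/2$ and $w=1$ shows that, over all polychoric models,*
$$\inf\frac{V_{\rm eff}}{V_{\rm ts}}=\frac34,\qquad \sup\frac{V_{\rm ts}}{V_{\rm or}}=\sup\frac{V_{\rm eff}}{V_{\rm or}}=3.$$

The construction takes $\rho$ close to one and combines two kinds of thresholds. Isolated thresholds are informative through the frequency with which the two variables fall on opposite sides. Estimating the margins hardly affects this information. A short, finely divided window is informative through the size of $Z_1-Z_2$. There the local scale must be estimated too, which triples the variance. The two-step estimator weights the two sources as though the margins were known, and so gives the window three times its optimal relative weight.

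### 3.4. Where larger gains are possible

In Case II, let $X_1$ take the values $x^1<\dots<x^{l+1}$. Let $\hat f$ be $\Phi^{-1}$ applied to the empirical distribution function of $X_2$, truncated to $[\delta_n,1-\delta_n]$, where $\delta_n=1/(4n^{1/4}\sqrt{\pi\log n})$. The estimator recommended by Göbler et al. is
$$\tilde\rho=\frac{\widehat{\operatorname{Cov}}(X_1,\hat f(X_2))}{\widehat{\operatorname{sd}}(\hat f(X_2))\sum_{r=1}^l\phi(\hat\Gamma_1^r)(x^{r+1}-x^r)}.$$

**Proposition 3.4.** *We have $(\tilde\rho-\rho)/\delta_n\to2\rho$ in probability.*

Thus the exponent $1/4$ in their Theorem 3.3 cannot be improved for $\tilde\rho$, even when $d=2$. The estimator of Definition 2.2 converges at rate $n^{-1/2}$, and Theorem 3.2 limits any further gain.

Pairwise likelihood methods are known to lose efficiency in numerical examples (Nikoloulopoulos, 2022). The next result shows that the loss is unbounded even with balanced margins and moderate correlations.

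**Proposition 3.5.** *Consider the unrestricted model for four binary variables, at the point where all thresholds are zero and all correlations equal $\rho\in(-1/3,0)$. For estimating the mean of the six correlations, the efficiency of the mean of the six pairwise estimators has limit inferior zero as $\rho\downarrow-1/3$.*

## 4. Conclusion

Estimating the thresholds first can make the variance of a polychoric correlation up to $4/3$ times the optimum, and no more. The same upper bound holds for the polyserial likelihood with normal scores. Larger improvements to the procedure of Göbler et al. are available from replacing the Winsorized moment estimator and from using more than two variables at a time.

The extremal tables have many levels and correlation close to one. We have not determined the exact worst-case efficiency for a fixed correlation, for a fixed table size, or within Case II alone.

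# Supplementary Materials

## S1. The nuisance tangent space

Write $\langle F,F'\rangle=\mathbb E[FF']$, with norm $\|\cdot\|$. Let $\mathcal H$ be the space of centered square-integrable functions of $Z$, and let $\mathcal A$ be the closed span of those depending on a single $Z_j$. Define $\mathcal H_X\subset\mathcal H$ and $\mathcal A_X\subset\mathcal A$ in the same way from $X$. Let $Q$ be the orthogonal projection onto $\mathcal A_X$.

Since $\phi_\Sigma T_j\psi=-\partial_j(\psi\phi_\Sigma)$, integration by parts gives
$$\langle F,T_j\psi\rangle=\mathbb E[\psi(Z_j)\partial_jF],\qquad \langle\mathbf 1\{Z_j\ge\tau\},T_j\psi\rangle=\phi(\tau)\psi(\tau).\tag{1}$$
In particular, $T_j\psi$ is orthogonal to functions of $Z_k$ for $k\ne j$. For ordinal $j$, integrating the same identity over a cell gives
$$PT_j\psi=-\sum_{r=1}^{l_j}\psi(\Gamma_j^r)\,t_{jr},\qquad t_{jr}=\partial\ell/\partial\Gamma_j^r.\tag{2}$$
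Two applications of (1) give
$$\langle T_j\psi,T_k\tilde\psi\rangle=\Omega_{jk}\,\mathbb E[\psi(Z_j)\tilde\psi(Z_k)]+\mathbf 1\{j=k\}\,\mathbb E[\psi'(Z_j)\tilde\psi'(Z_j)].\tag{3}$$

By (3), $\|\sum_jT_j\psi_j\|^2$ is equivalent to the squared Gaussian Sobolev norm $\sum_j\mathbb E[\psi_j^2+\psi_j'^2]$. The closed span $\mathcal T$ of the $T_j\psi$ therefore consists of all sums $\sum_jT_j\psi_j$ with each $\psi_j$ in that Sobolev space. Polynomials are dense in this space and point evaluations are continuous, so (1)–(3) extend to it. The space $\mathcal T_X$ is the closure of $P\mathcal T$.

Let $H_q$ be the monic Hermite polynomials, so that $H_q'=qH_{q-1}$ and $\mathbb EH_q(Z_j)^2=q!$. For $q\ge1$ set
$$a_{jq}=H_q(Z_j)/\sqrt{q!},\qquad b_{jq}=T_jH_{q-1}/\sqrt{q!}.$$
These families span dense subspaces of $\mathcal A$ and $\mathcal T$, respectively.

**Lemma S.1.** *We have $1\le\kappa\le\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. There is a linear map $B:\mathcal A\to\mathcal H$ with range $\mathcal T$ such that $Bh-h\perp\mathcal A$ for all $h$, and $\|B\|^2=\kappa$. Its adjoint is*
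$$B^*F=\sum_{j,q}\langle F,b_{jq}\rangle\,a_{jq}.\tag{4}$$

*Proof.* We have $A_1C_1=I_d$. By Schur's product theorem, entrywise multiplication by a correlation matrix cannot increase the largest eigenvalue of a symmetric matrix. Hence $\lambda_{\max}(A_q)\le\lambda_{\max}(\Sigma)$. Since $\lambda_{\max}(\Omega)\ge1$, also $\lambda_{\max}(C_q)\le\lambda_{\max}(\Omega)$. This proves the bounds on $\kappa$.

Recall that $\mathbb E[H_q(Z_j)H_{q'}(Z_k)]=\mathbf 1\{q=q'\}\,q!\,\Sigma_{jk}^q$. Together with (1) and (3), this shows that members of the two families with different degrees are orthogonal, and that
$$\langle a_{jq},a_{kq}\rangle=(A_q)_{jk},\qquad \langle a_{jq},b_{kq}\rangle=\mathbf 1\{j=k\},\qquad \langle b_{jq},b_{kq}\rangle=(C_q)_{jk}.$$
Thus $\sum_jx_jb_{jq}$ has squared norm $x^\top C_qx$. Its projection onto $\mathcal A$ is $\sum_j(A_q^{-1}x)_ja_{jq}$, with squared norm $x^\top A_q^{-1}x$. In degree $q$ the projection is therefore a bijection whose inverse has squared norm $\lambda_{\max}(A_qC_q)$. Let $B$ be the orthogonal sum of these inverses.

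Finally, if $b_{jq}=Bh$, then $\langle B^*F,b_{jq}\rangle=\langle B^*F,h\rangle=\langle F,b_{jq}\rangle$. Biorthogonality gives (4). ∎

The next lemma transfers this structure to the observed data. It is the reason our bounds do not depend on the margins.

**Lemma S.2.** *For $h\in\mathcal A_X$ put $Dh=P(Bh-h)$.*

1. *The operator $D$ maps $\mathcal A_X$ into $\mathcal H_X\ominus\mathcal A_X$, satisfies $\|D\|^2\le\kappa-1$, and $\mathcal T_X=\{h+Dh:h\in\mathcal A_X\}$.*
2. *For $F\in\mathcal H_X$, the function $B^*F$ is the unique $a\in\mathcal A_X$ with $F-a\perp\mathcal T_X$.*

*Proof.* We first show that
$$v\in\mathcal T\text{ and }Qv=0\quad\Longrightarrow\quad Pv=0.\tag{5}$$
Write $v=\sum_jT_j\psi_j$. If $X_j$ is continuous, then $\langle v,a_{jq}\rangle=0$ for all $q$. By (1), every Hermite coefficient of $\psi_j$ vanishes, so $\psi_j=0$. If $X_j$ is ordinal, then $v$ is orthogonal to each $\mathbf 1\{Z_j\ge\Gamma_j^r\}$. By (1), $\psi_j$ vanishes at the thresholds, and (2) gives $PT_j\psi_j=0$. This proves (5).

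Since $Bh-h\perp\mathcal A$, we have $QDh=0$ and $\|Dh\|^2\le\|Bh\|^2-\|h\|^2\le(\kappa-1)\|h\|^2$. For $v\in\mathcal T$, put $h=Qv$. Applying (5) to $v-Bh$ gives $Pv=PBh=h+Dh$. Conversely, every $h+Dh$ equals $PBh\in P\mathcal T$. The graph of $D$ is closed, so part 1 follows.

If $h\in\mathcal A\ominus\mathcal A_X$, then $PBh=0$ by (5), and so $\langle B^*F,h\rangle=0$. Hence $B^*F\in\mathcal A_X$. For $a,h\in\mathcal A_X$ we have
$$\langle F-a,h+Dh\rangle=\langle B^*F-a,h\rangle,$$
which proves part 2. ∎

## S2. Proof of Proposition 2.3

Existence and uniqueness of $a=B^*g$, taken coordinatewise, follow from Lemma S.2.

**Identifiability.** For each pair $j\ne k$, some quadrant event $\{Z_j<\tau,Z_k<\tau'\}$ with finite $\tau,\tau'$ is determined by $X$. The derivative of its probability in $\Sigma_{jk}$ is the bivariate normal density at $(\tau,\tau')$, which is positive. Hence $\theta$ is identifiable. Also, if $x^\top g=0$, then the derivative of $\Sigma$ in direction $x$ vanishes, so $x=0$. Thus $\mathcal I$ is positive definite.

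**Smoothness.** Let $y_c$ denote the continuous coordinates of $y$. We claim that $\ell$ and each of its derivatives in $(\theta,\Gamma,y_c)$ are bounded by polynomials in $|y_c|$, uniformly for $\theta$ in a compact set and $\Gamma$ near the true thresholds.

Choose smooth compactly supported $\psi_{jr}$ with $\psi_{jr}(\Gamma_j^{r'})=\mathbf 1\{r=r'\}$. For small $\epsilon$, the substitution $z_j\mapsto z_j+\sum_r\epsilon_{jr}\psi_{jr}(z_j)$ carries the true cells to those with thresholds $\Gamma+\epsilon$. We may therefore write $\ell=\log\int e^L\,dz$ over a fixed cell. All derivatives of $L$ are polynomially bounded in $(y_c,z)$, and
$$-C(1+|y_c|^2+|z|^2)\le L\le C-c|z|^2$$
for some $c,C>0$. Under the density proportional to $e^L$, the mean of $e^{c|z|^2/2}$ is at most $C'e^{C|y_c|^2}$. Hence all moments of $z$ are polynomially bounded in $|y_c|$. Derivatives of $\ell$ are polynomials in moments of derivatives of $L$, which proves the claim.

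**Normal scores.** For each continuous variable,
$$\sum_i(\hat Z_{ij}-Z_{ij})^2=O_p(\log n),\qquad \max_i\big(|Z_{ij}|+|\hat Z_{ij}|\big)=O_p(\sqrt{\log n}).\tag{6}$$
The second bound is standard. For the first, let $\xi_{(i)}$ be the ordered values of $\Phi(Z_{ij})$, and put $p_i=i/(n+1)$ and $\bar p_i=\min(p_i,1-p_i)$. The event that $\xi_{(i)}\ge\varepsilon i/n$ for all $i$ has probability $1-\varepsilon$ (Daniels, 1945), as does its mirror image at the upper end. On both events, the bound $(\Phi^{-1})'(u)\le C/\min(u,1-u)$ gives
$$|\Phi^{-1}(\xi_{(i)})-\Phi^{-1}(p_i)|\le C|\xi_{(i)}-p_i|/(\varepsilon\bar p_i).$$
Since $\mathbb E(\xi_{(i)}-p_i)^2\le\bar p_i/n$, summing the squares proves (6).

**Expansion.** By (6), replacing $Y_i$ with $\hat Y_i$ changes the sample average of $\ell$, or of any fixed derivative, by $o_p(1)$ uniformly in the parameters. The uniform law of large numbers then gives consistency of $\hat\theta$.

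In Case III, consistency also holds over $[-1,1]$. The Kullback–Leibler divergence from the empirical table to the fitted table is at most that to the table at $(\rho,\hat\Gamma)$, which tends to zero. The cell probabilities are continuous and identify the correlation on the closed interval.

Taylor's formula and the information identities now give
$$(\mathcal I+o_p(1))(\hat\theta-\theta)=\frac1n\sum_i\Big[g(\hat Y_i)-\sum_{j\le d_1,\,r}\langle g,t_{jr}\rangle e_{jr}(Y_i)\Big]+o_p(n^{-1/2}).\tag{7}$$
Here $e_{jr}=(\mathbf 1\{Z_j<\Gamma_j^r\}-\Phi(\Gamma_j^r))/\phi(\Gamma_j^r)$ is the influence function of $\hat\Gamma_j^r$.

For continuous $j$, define $u_j$ by $u_j'(z)=\mathbb E[\partial_jg(Y)\mid Z_j=z]$ and $\mathbb Eu_j(Z_j)=0$. This function is smooth with polynomially bounded derivatives. Put $F=g-\sum_{j>d_1}u_j(Z_j)$. By (6),
$$\frac1n\sum_i[F(\hat Y_i)-F(Y_i)]=\sum_{j>d_1}\frac1n\sum_i\partial_jF(Y_i)(\hat Z_{ij}-Z_{ij})+O_p(n^{-1}\log^Cn).$$
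Given column $j$, the terms of the $j$th inner sum are independent and centered. Their conditional variances and (6) show that this average is also $O_p(n^{-1}\log^Cn)$.

Further, $n^{-1}\sum_iu_j(\hat Z_{ij})$ is a deterministic Riemann sum for $\mathbb Eu_j(Z_j)=0$. Its error is $O(n^{-1}\log^Cn)$, by the polynomial bounds on $u_j$ and $u_j'$. We may therefore replace $g(\hat Y_i)$ by $F(Y_i)$ in (7). This gives the stated expansion with
$$a=\sum_{j>d_1}u_j(Z_j)+\sum_{j\le d_1,\,r}\langle g,t_{jr}\rangle e_{jr}.$$

It remains to check that $g-a\perp T_j\psi$. For continuous $j$, this follows from (1) and the definition of $u_j$. For ordinal $j$, it follows from (2) and $\langle e_{jr},T_j\psi\rangle=-\psi(\Gamma_j^r)$. ∎

## S3. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* After a linear change of parameter, assume $\mathcal I=I_p$. The marginal laws do not depend on $\theta$, so $g\perp\mathcal A_X$. Thus $Gx=x^\top g$ defines an isometry from $\mathbb R^p$ into $\mathcal H_X\ominus\mathcal A_X$. On that space, $B^*=D^*$, and the operator $M=\mathrm{Id}+DD^*$ has spectrum in $[1,\kappa]$.

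For $F$ in this space, we have $\|F-B^*F\|^2=\langle F,MF\rangle$. By Lemma S.2, the squared distance from $F$ to $\mathcal T_X$ is
$$\min_{h\in\mathcal A_X}\big\{\|F-Dh\|^2+\|h\|^2\big\}=\langle F,M^{-1}F\rangle,$$
with minimizer $h=D^*M^{-1}F$. Therefore
$$V_{\rm or}=I_p,\qquad V_{\rm ts}=G^*MG,\qquad V_{\rm eff}^{-1}=G^*M^{-1}G.$$

This gives $V_{\rm or}\preceq V_{\rm eff}$ and $V_{\rm ts}\preceq\kappa V_{\rm or}$. Compressing the positive semidefinite operator $\begin{pmatrix}M&\mathrm{Id}\\ \mathrm{Id}&M^{-1}\end{pmatrix}$ by $G$ and taking a Schur complement gives $V_{\rm eff}\preceq V_{\rm ts}$.

Finally, $x\le1+\kappa-\kappa/x$ for $x\in[1,\kappa]$. Hence
$$V_{\rm ts}\preceq(1+\kappa)I_p-\kappa V_{\rm eff}^{-1}\preceq\frac{(1+\kappa)^2}{4\kappa}V_{\rm eff},\tag{8}$$
where the last step is the arithmetic–geometric mean inequality applied to each eigenvalue of $V_{\rm eff}$. The bounds on $\kappa$ are in Lemma S.1. ∎

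*Proof of Theorem 3.2.* The matrices $A_q$ and $C_q$ have common eigenvectors $(1,\pm1)$. The eigenvalues of their product are
$$\frac{1\pm\rho^q}{q}\Big(\frac{1\mp\rho^q}{1-\rho^2}+q-1\Big)=1+\frac{\pm(q-1)\rho^q+\sum_{i=1}^{q-1}\rho^{2i}}q.$$
This gives the formula for $\kappa$. Each power of $|\rho|$ in that formula is at most $\rho^2$, so $\kappa\le1+2\rho^2$.

Put $r=|\rho|$. The term $q=2$ gives $1+r^2$. The $q$th term is no larger if
$$(q-1)r^{q-2}+\sum_{i=0}^{q-2}r^{2i}\le q.$$
For $q=3$, this says $(1+r)^2\le3$. In that case $r^2<0.54$, so for $q\ge4$ the left side is at most $0.54(q-1)+1/0.46<q$.

The efficiency bounds follow from Theorem 3.1 and the identity $4\kappa/(1+\kappa)^2=1-((\kappa-1)/(\kappa+1))^2$. ∎

## S4. Proof of Theorem 3.3

### The construction

Choose $\beta\ge0$ so that $w=\phi(0)/(\phi(0)+\beta/\pi)$. For a large integer $m$, put
$$s=m^{-4},\qquad c=\sqrt{1-s^2},\qquad N=\lfloor\beta m^2\rfloor.$$
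With $U,W$ independent standard normal, let
$$Z_1=cU+sW,\qquad Z_2=cU-sW,$$
so that $\rho=1-2s^2$. Both variables have the thresholds
$$-im^{-5}\quad(0\le i\le m^3),\qquad \tau_i=im^{-3}\quad(1\le i\le N).$$
We call $[-m^{-2},0)$ the window. In this section, limits are taken as $m\to\infty$, and $F\approx F'$ means $\|F-F'\|=o(1/m)$.

The latent score for $\rho$ is $H_2(U)/(4c^2)-H_2(W)/(4s^2)$. Rescaling the score does not change variance ratios, so we may take
$$g=P\big[H_2(W)-(s/c)^2H_2(U)\big]\approx PH_2(W).$$

Let $J_\tau=\mathbf 1\{|cU-\tau|<s|W|\}$, the indicator that $\tau$ separates $Z_1$ from $Z_2$. Conditioning on $W$ and using dominated convergence gives, for each polynomial $R$,
$$\mathbb E[R(W)J_\tau]=2s\phi(0)\big(\mathbb E[R(W)|W|]+o(1)\big),\tag{9}$$
uniformly over all our thresholds. Define
$$g_0=\sum_{i=1}^N(J_{\tau_i}-\mathbb EJ_{\tau_i}),\qquad g_1=H_2(W)\chi(U),\qquad \chi(u)=\mathbf 1\{-m^{-2}\le cu<0\}.$$
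Note that $g_0\in\mathcal H_X$ and $g_1\in\mathcal H$.

**Lemma S.3.** *We have $g\approx g_0+g_1$, and*
$$m^2\|g_0\|^2\to2\beta/\pi,\qquad m^2\|g_1\|^2\to2\phi(0),\qquad m^2\langle g_0,g_1\rangle\to0.$$

*Proof.* We compute $PH_2(W)$ on four groups of cells.

*(a) Both coordinates lie in the window.* Call this event $E_0$. It implies $\chi(U)=1$. Within each of its cells, $W$ varies by at most $1/m$, so $|PH_2(W)-H_2(W)|\le(2|W|+1)/m$. The squared norm of this error on $E_0$ is $O(m^{-4})$.

If $\chi(U)=1$ but $E_0$ fails, then an endpoint of the window separates $Z_1$ from $Z_2$. By (9), $\|H_2(W)\mathbf 1_{E_0}-g_1\|^2=O(s)$. Hence $\mathbf 1_{E_0}PH_2(W)\approx g_1$.

*(b) Both coordinates lie in the same interval $K$ outside the window.* There are $N+2$ such cells. The indicators of $\{Z\in K\times K\}$ and $\{cU\in K\}$ differ only when an endpoint of $K$ separates the coordinates. Since $\mathbb E[H_2(W);cU\in K]=0$, equation (9) gives $\mathbb E[H_2(W);Z\in K\times K]=O(s)$. It also shows that the cell has probability at least a constant times $m^{-3}$. Together these cells contribute $O((N+2)s^2m^3)=O(m^{-3})$ to $\|PH_2(W)\|^2$.

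*(c) The observation lies in one of the two off-diagonal cells meeting at $(\tau_i,\tau_i)$.* Call this event $E_i$, for $1\le i\le N$. We have $\mathbf 1_{E_i}=J_{\tau_i}$ almost surely on $\{|W|<m/2\}$. The complement of that event has probability smaller than every power of $1/m$. By (9), $\mathbb P(E_i)=(2/\pi+o(1))s$.

By symmetry, $PH_2(W)$ has the same value on both cells. By (9), this value is
$$\frac{\mathbb E|W|^3-\mathbb E|W|}{\mathbb E|W|}+o(1)=1+o(1),$$
uniformly in $i$. The centering in $g_0$ is $O(m^{-2})$, so
$$\sum_{i=1}^N\mathbf 1_{E_i}PH_2(W)\approx\sum_{i=1}^N\mathbf 1_{E_i}\approx g_0.$$

*(d) All other cells.* Here either an endpoint of the window separates the coordinates, or $|W|\ge m/2$. Jensen's inequality and (9) bound the contribution to $\|PH_2(W)\|^2$ by $O(s)$.

This proves $g\approx g_0+g_1$. The norms follow from (c) and $\|g_1\|^2=2\mathbb E\chi(U)$. The inner product is negligible because $E_0,E_1,\dots,E_N$ are disjoint. ∎

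**Lemma S.4.** *We have $B^*g_0\approx0$, $\|B^*g_1\|^2=(2+o(1))\|g_1\|^2$ and $\langle g_1,B^*g_1\rangle=o(m^{-2})$.*

*Proof.* Integrating by parts across the jump at a threshold $\tau$ gives, for $j=1,2$,
$$\langle J_\tau,T_j\psi\rangle=\varepsilon_\tau\phi(\tau)\psi(\tau),$$
where
$$\varepsilon_\tau=2\,\mathbb P(Z_2<\tau\mid Z_1=\tau)-1=2\Phi(\tau s/c)-1=O(s).$$
By (1) and Lemma S.2, $B^*(J_\tau-\mathbb EJ_\tau)$ is the centered version of $\varepsilon_\tau(\mathbf 1\{Z_1\ge\tau\}+\mathbf 1\{Z_2\ge\tau\})$. Hence $\|B^*g_0\|=O(Ns)=O(m^{-2})$.

Next expand $g_1=\sum_{q\ge2}\gamma_q\eta_q$ in the orthonormal functions
$$\eta_q=H_2(W)H_{q-2}(U)/\sqrt{2(q-2)!}.$$
The Hermite addition formula gives
$$\mathbb E[H_k(Z_1)H_i(W)H_{i'}(U)]=\mathbf 1\{i+i'=k\}\,k!\,s^ic^{i'}.$$
Combine this with (1), (4), $\partial_1W=1/(2s)$ and $\partial_1U=1/(2c)$. Using symmetry for the second coordinate, we obtain
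$$B^*\eta_q=\nu_q\sqrt{\frac{q-1}{2q}}\,(a_{1q}+a_{2q}),\qquad \nu_q=c^{q-2}\Big(1+\frac{(q-2)s^2}{2c^2}\Big).$$
The addition formula also gives $\langle\eta_q,a_{jq}\rangle=s^2c^{q-2}\sqrt{q(q-1)/2}$, and shows that different degrees are orthogonal. For $q\le m^6$ we have $qs^2\le m^{-2}$. Uniformly in that range,
$$\|B^*\eta_q\|^2=\nu_q^2\frac{q-1}q(1+\rho^q)=2-\frac2q+o(1),\qquad \langle\eta_q,B^*\eta_q\rangle=o(1).$$

Since $\|B^*\|^2\le3$, it remains to show that bounded degrees and degrees above $m^6$ carry a vanishing fraction of $\|g_1\|^2\asymp m^{-2}$.

For fixed $q$, we have $\gamma_q=O(m^{-2})$, because $\chi$ is the indicator of an interval of that order next to zero. For the high degrees, let $(U,U')$ be standard bivariate normal with correlation $r=1-m^{-6}$. Then
$$\sum_{q\ge2}\gamma_q^2(1-r^{q-2})=\mathbb E\big(\chi(U)-\chi(U')\big)^2=O(\sqrt{1-r})=O(m^{-3}),$$
since a given point separates $U$ from $U'$ with probability $O(\sqrt{1-r})$. For $q>m^6$ we have $1-r^{q-2}\ge1/2$. Hence $\sum_{q>m^6}\gamma_q^2=O(m^{-3})$, as required. ∎

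### Completion of the proof

For fixed $\alpha$, put $F_\alpha=g_0+\alpha(g-g_0)\in\mathcal H_X$ and $v_\alpha=F_\alpha-B^*F_\alpha$. By Lemma S.2, $v_\alpha\perp\mathcal T_X$. By Lemmas S.3 and S.4,
$$v_\alpha\approx g_0+\alpha g_1-\alpha B^*g_1.$$
The three terms have pairwise inner products $o(m^{-2})$. For the pair $g_0,B^*g_1$, this follows from $\langle g,B^*g\rangle=0$ and the two lemmas. Since $\|g_1\|^2/\|g\|^2\to w$,
$$\frac{\|v_\alpha\|^2}{\|g\|^2}\to1-w+3\alpha^2w,\qquad \frac{\langle v_\alpha,g\rangle}{\|g\|^2}\to1-w+\alpha w.$$

Taking $\alpha=1$ gives $V_{\rm ts}/V_{\rm or}\to1+2w$. The squared distance from $g$ to $\mathcal T_X$ is at least $\langle v_\alpha,g\rangle^2/\|v_\alpha\|^2$. Taking $\alpha=1/3$ therefore gives
$$\liminf V_{\rm or}/V_{\rm eff}\ge1-2w/3.$$
The first inequality in (8) remains valid with $3$ in place of $\kappa$. It yields $V_{\rm or}/V_{\rm eff}\le(4-V_{\rm ts}/V_{\rm or})/3$, which gives the matching upper bound. The stated infimum and suprema now follow from Theorem 3.2. ∎

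## S5. Proofs of Propositions 3.4 and 3.5

*Proof of Proposition 3.4.* Put $b=\Phi^{-1}(1-\delta_n)$, and let $[z]_b$ denote $z$ clipped to $[-b,b]$. The values $\hat f(X_{i2})$ and $[\hat Z_{i2}]_b$ differ by at most $1/(n\phi(b))=o(n^{-1/2})$. Clipping is a contraction. By (6), the root mean square difference between $\hat f(X_{i2})$ and $[Z_{i2}]_b$ is therefore $O_p(\sqrt{\log n/n})=o_p(\delta_n)$.

The sample moments of $(X_1,[Z_2]_b)$ have errors $O_p(n^{-1/2})$. So does the sum in the denominator of $\tilde\rho$, which estimates $\mathbb E[X_1Z_1]>0$. Hence
$$\tilde\rho=\frac{\mathbb E\big[X_1[Z_2]_b\big]}{\operatorname{sd}([Z_2]_b)\,\mathbb E[X_1Z_1]}+o_p(\delta_n).$$

Since $X_1$ is bounded, the numerator differs from $\rho\,\mathbb E[X_1Z_1]$ by $O(\mathbb E(|Z_2|-b)_+)=O(\delta_n/b)=o(\delta_n)$. As $y\Phi(-y)\sim\phi(y)$ for $y\to\infty$,
$$\operatorname{Var}([Z_2]_b)=1-4\int_b^\infty y\Phi(-y)\,dy=1-(4+o(1))\delta_n.$$
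It follows that $\tilde\rho=\rho+2\rho\delta_n+o_p(\delta_n)$. ∎

*Proof of Proposition 3.5.* Put $\xi_j=\operatorname{sign}Z_j$ and $K=\sum_j\xi_j$. The threshold scores are odd under $Z\mapsto-Z$, so even functions of $\xi$ are orthogonal to them.

We have $\mathbb E\xi_j\xi_k=(2/\pi)\arcsin\rho$. By Proposition 2.3, each pairwise estimator has influence function $(\pi/2)\sqrt{1-\rho^2}\,(\xi_j\xi_k-\mathbb E\xi_j\xi_k)$. Their mean therefore has asymptotic variance
$$(\pi/24)^2(1-\rho^2)\operatorname{Var}(K^2).$$
This stays bounded away from zero as $\rho\downarrow-1/3$, because $K^2\in\{0,4,16\}$ while $\mathbb EK^2\to4-(24/\pi)\arcsin(1/3)\in(1,2)$.

Let $p(\rho)=\mathbb P(|K|=4)$. Whenever $p'\neq0$, the function $(\mathbf 1\{|K|=4\}-p)/p'$ is orthogonal to the threshold scores. By permutation symmetry, it has covariance $1/6$ with each correlation score. The information bound for the mean correlation is thus at most $p/p'^2$. It suffices to show that $p'^2/p$ is unbounded near $-1/3$.

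Put $\lambda=1+3\rho$. Then
$$Z=Z^\perp+\tfrac12\sqrt\lambda\,\zeta\,(1,1,1,1),$$
where $\zeta$ is standard normal and $Z^\perp$ is an independent isotropic Gaussian vector, of variance $1-\rho$, in the three-dimensional space $\sum_jz_j=0$. Hence $p\to0$ as $\lambda\downarrow0$. If $p'^2/p$ were bounded, then $\sqrt p$ would be Lipschitz, giving $p=O(\lambda^2)$. However,
$$p\ge\mathbb P(\zeta>2)\,\mathbb P(|Z^\perp|<\sqrt\lambda)\ge c_0\lambda^{3/2}$$
for some $c_0>0$, a contradiction. ∎

## References

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press.

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika* 62.

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. R. Soc. Lond. A* 183.

Fan, J., Liu, H., Ning, Y. and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. *J. R. Stat. Soc. B* 79.

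Genest, C. and Werker, B. J. M. (2002). Conditions for the asymptotic semiparametric efficiency of an omnibus estimator of dependence parameters in copula models. In *Distributions with Given Marginals and Statistical Modelling.* Kluwer.

Göbler, K., Drton, M., Mukherjee, S. and Miloschewski, A. (2024). High-dimensional undirected graphical models for arbitrary mixed data. *Electron. J. Stat.* 18, 2339–2404. arXiv:2211.11700.

Hoff, P. D., Niu, X. and Wellner, J. A. (2014). Information bounds for Gaussian copulas. *Bernoulli* 20.

Hothorn, T. (2024). On nonparanormal likelihoods. arXiv:2408.17346.

Jin, S. and Yang-Wallentin, F. (2017). Asymptotic robustness study of the polychoric correlation estimation. *Psychometrika* 82.

Joe, H. (2005). Asymptotic efficiency of the two-stage estimation method for copula-based models. *J. Multivariate Anal.* 94.

Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli* 3.

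Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. *J. Mach. Learn. Res.* 10.

Marshall, A. W. and Olkin, I. (1990). Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Math.* 40.

Nasri, B. R. and Rémillard, B. N. (2023). Identifiability and inference for copula-based semiparametric models for random vectors with arbitrary marginal distributions. arXiv:2301.13408.

Nikoloulopoulos, A. K. (2022). Efficient and feasible inference for high-dimensional normal copula regression models. arXiv:2203.04619.

Olsson, U. (1979). Maximum likelihood estimation of the polychoric correlation coefficient. *Psychometrika* 44.

Olsson, U., Drasgow, F. and Dorans, N. J. (1982). The polyserial correlation coefficient. *Psychometrika* 47.

Segers, J., van den Akker, R. and Werker, B. J. M. (2014). Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. *Ann. Statist.* 42, 1911–1940.

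van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
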